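# Sharp Residual Exponents of the Inexact Fixed Point Quasiconvex Subgradient Method in Finite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded iterates, Hishinuma and Iiduka estimated the fixed point residual of the inexact fixed point quasiconvex subgradient method, along a subsequence, by the order of the square root of the step size. We determine how far this exponent can be improved for a fixed problem with step sizes $v_k\asymp k^{-a}$, $0<a<1$, bounded subgradient noise, and noise $O(v_k)$ in the mapping. For $m\ge2$, let
$$\theta_m:=\Big(1+\big(m^m/(m-1)^{m-1}\big)^{1/m}\Big)^{-1}.$$
Suppose that the iterates are bounded and the constraint set contains a ball of codimension at most $2m+1$. Then, for every $\theta>\theta_m$, a subsequence satisfies their objective estimate and has residual at most $v_k^{1-\theta}$. This can fail for every $\theta<\theta_m$. The same constant decides whether boundedness is needed in $\mathbb R^{2m+2}$: the residual always vanishes along a subsequence if $a>\theta_m$, and it can tend to infinity if $a<\theta_m$.

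*Key words and phrases.* Quasiconvex optimization; inexact Krasnosel'skiĭ–Mann iteration; fixed point residual; lower bound.

## 1. Introduction

The subject of this paper is the speed at which the inexact fixed point quasiconvex subgradient method approaches feasibility.

The method of Hishinuma and Iiduka [6] minimizes a quasiconvex functional over the fixed point set $X$ of a firmly nonexpansive mapping $T$. It replaces the projection in the subgradient method studied by Kiwiel [9] with a Krasnosel'skiĭ–Mann step, so feasibility is measured by the residual $\|x_k-T(x_k)\|$. Building on the error model of Hu, Yang, and Sim [8], the same authors allowed errors in both the subgradient and the mapping [7]. Assuming bounded iterates, [7, Theorem 3.5] gives a subsequence that satisfies an objective estimate and whose limiting squared residual is of the order of the limiting step size. For diminishing steps, the corresponding residual rate is $\sqrt{v_k}$.

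The closest other results concern the Krasnosel'skiĭ–Mann iteration with errors $e_k$. Liang, Fadili, and Peyré [11] obtained the residual rate $O(k^{-1/2})$ when $\sum k\|e_k\|<\infty$. Bravo, Cominetti, and Pavez-Signé [3, Corollary 3.5] obtained $O(k^{1/2-a})$ in Banach spaces when $\|e_k\|=O(k^{-a})$, $1/2\le a<1$, and $\{T(x_k)\}$ is bounded. Le, Mordukhovich, and Théra [10] recently treated nonsummable errors by regularization. None of these exponents depends on the dimension. For the exact iteration, the rate $k^{-1/2}$ is essentially attained by a planar rotation tuned to the number of iterations [5], or by infinitely many rotations [4]. Such examples do not tell us whether one mapping in finite dimension can be slow at every stage of a run.

We show that it cannot, and we identify the correct exponent. It is governed by the numbers
$$\theta_2=\tfrac13,\quad \theta_3\approx0.346,\quad \theta_4\approx0.363,\quad\dots,\quad \theta_m=\tfrac12-(1+o(1))\tfrac{\log m}{4m}.$$
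Let $m\ge2$. In the error model of [7], with $v_k\asymp k^{-a}$ and $0<a<1$, we prove the following.

1. If the iterates are bounded and $X$ has codimension at most $2m+1$, then $\sqrt{v_k}$ improves to $v_k^{1-\theta}$ along a subsequence, for every $\theta>\theta_m$. The objective estimate is retained (Theorem 3.5).
2. If the space has dimension at most $2m+2$ and $a>\theta_m$, then the residual vanishes along a subsequence even without boundedness (Theorem 3.6).
3. In neither statement can $\theta_m$ be lowered. The examples have a linear objective, exact subgradients, and noise $o(v_k)$ in the mapping (Theorem 4.2).

The mechanism is as follows. A residual much larger than the step size can persist only through a slow rotation in some plane. The rotation must slow down as the steps shrink, but firm nonexpansivity prevents a plane from being reused at a new speed until a long time has passed. Only $m$ planes are available, and $\theta_m$ comes from the best way to alternate among them.

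The use of rotations in the examples follows [4, 5], and the mapping is built with Minty's extension theorem. The upper bound uses an elementary decomposition of Littlewood–Paley type. The constant $m^m/(m-1)^{m-1}$ is familiar from searching on $m$ rays [1], although we use no result from that theory.

Section 2 fixes the setting. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 summarizes the results.

## 2. Mathematical Preliminaries

Let $H$ be a real Hilbert space and $f:H\to\mathbb R$ a continuous quasiconvex functional. Let $T:H\to H$ be firmly nonexpansive, that is,
$$\langle(\mathrm{Id}-T)x-(\mathrm{Id}-T)y,\,x-y\rangle\ge\|(\mathrm{Id}-T)x-(\mathrm{Id}-T)y\|^2\quad(x,y\in H).\tag{2.1}$$
Both $T$ and $\mathrm{Id}-T$ are then nonexpansive. The problem is to minimize $f$ over $X:=\mathrm{Fix}(T)$. Its value is $f_\star$ and its solution set is $X^\star$. Put
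$$\bar\partial^\star_\epsilon f(x):=\{g\in H:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)-\epsilon\}.$$

We write $\operatorname{codim}X\le d$ if $X$ contains a translate of a ball, of positive radius, of a closed subspace $L$ with $\dim L^\perp\le d$. In finite dimension, this says that the affine hull of the convex set $X$ has codimension at most $d$. The orthogonal projection onto $L$ is $P_L$.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants. These may depend on the problem, the run, and the fixed exponents, but not on indices or times.

> **Algorithm 1** ([7, Algorithm 1]). Choose $x_1\in H$. For $k=1,2,\dots$, take a unit vector $g_k\in\bar\partial^\star_{\epsilon_k}f(x_k)$ and set
> $$x_{k+1}:=\alpha_kx_k+(1-\alpha_k)\Big(T\big(x_k-v_k(g_k+r_k^f)\big)+r_k^T\Big).$$

**Assumption 2.1.**

- (C1) $X^\star\neq\emptyset$, and there are $\mu,p>0$ with $f(x)-f_\star\le\mu\operatorname{dist}(x,X^\star)^p$ for all $x\in H$.
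- (C2) $\alpha_k\in(0,1]$ and $0<\liminf\alpha_k\le\limsup\alpha_k<1$.
- (C3) $\|r_k^f\|\le R_f$, $\|r_k^T\|\le cv_k$, $\epsilon_k\ge0$, and $\epsilon:=\limsup\epsilon_k<\infty$.
- (C4) $v_k\asymp k^{-a}$ for some $a\in(0,1)$.

These are the assumptions of [7] for polynomial step sizes, with the boundedness of $\{x_k\}$ left out.

For an integer $m\ge2$, define
$$\kappa_m:=\min_{\gamma\ge1}\,(\gamma+\gamma^{1-m})=\left(\frac{m^m}{(m-1)^{m-1}}\right)^{1/m},\qquad\theta_m:=\frac1{1+\kappa_m}.$$
The minimum is attained at $\gamma=(m-1)^{1/m}$. The numbers $\theta_m$ increase from $1/3$ toward $1/2$.

The first proposition below is obtained by taking the resolvent of a maximal monotone extension.

**Proposition 2.2** (Minty [12]; see [2, Chapters 20 and 23]). *Let $\emptyset\ne G\subset H\times H$ be monotone, i.e., $\langle y-y',b-b'\rangle\ge0$ for all $(y,b),(y',b')\in G$. Then there is a firmly nonexpansive $T:H\to H$ with $T(y+b)=y$ for all $(y,b)\in G$.*

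**Proposition 2.3.** *Let $m\ge2$ and $0<\kappa<\kappa_m$. Let $0<N_1<N_2<\cdots$ have bounded ratios $N_{j+1}/N_j$. Then there are indices $j_1<\dots<j_m$, with $j_1$ arbitrarily large, such that*
$$N_{j_1}+N_{j+1}>\kappa N_j\qquad(j\in\{j_1,\dots,j_m\}).$$

*Proof.* Put $\gamma_j:=N_{j+1}/N_j$, and choose $\beta\in(0,1)$ with $1-\beta\le\kappa_m-\kappa$. Then
$$\kappa-\gamma_j\le\gamma_j^{1-m}-(1-\beta)\le\beta\gamma_j^{1-m}.$$
Thus every $t$ in $I_j:=(\beta\gamma_j^{1-m}N_j,N_j]$ satisfies $t+N_{j+1}>\kappa N_j$.

Fix $j_0$. With respect to the measure $dt/t$, the lengths of $I_{j_0},\dots,I_{J-1}$ add up to
$$(m-1)\log(N_J/N_{j_0})+(J-j_0)\log(1/\beta).$$
All these intervals lie in $[N_{j_0}/C,N_J]$, with $C$ independent of $J$. For large $J$, some point $t$ therefore belongs to $m$ of them. Their indices have the required property, because $N_{j_1}\ge t$. □

## 3. Convergence Analysis

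Throughout this section, $\{x_k\}$ is generated by Algorithm 1 under Assumption 2.1. After a translation, $0\in X$. After discarding finitely many iterates, $\lambda_k:=1-\alpha_k\in[\underline\lambda,1]$ for some $\underline\lambda>0$. Put
$$w_k:=x_k-T(x_k),\qquad d_k:=\langle w_k,x_k\rangle\ge\|w_k\|^2.$$
Since $T$ is nonexpansive,
$$x_{k+1}=x_k-\lambda_kw_k+e_k,\qquad\|e_k\|\le(1+R_f+c)v_k\lesssim k^{-a}.\tag{3.1}$$

We begin with estimates that hold in every dimension.

**Lemma 3.1.** *We have $\|x_k\|\lesssim k^{1-a}$. If $\|x_k\|\lesssim k^s$ with $0\le s\le1-a$, then*
$$\|w_k\|^2\lesssim k^{s-a},\qquad\sum_{j=k}^{2k}d_j\lesssim k^{1+s-a},\qquad\sum_{j=k}^{2k}\|w_{j+1}-w_j\|^2\lesssim k^{1-2a}.$$

*Proof.* We have $\|x_k-\lambda_kw_k\|^2\le\|x_k\|^2-\lambda_kd_k$. This gives $\|x_{k+1}\|\le\|x_k\|+\|e_k\|$, which proves the first assertion, and also
$$\lambda_kd_k\le\|x_k\|^2-\|x_{k+1}\|^2+2\|e_k\|\|x_k\|+\|e_k\|^2.\tag{3.2}$$
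For $\Delta:=w_{k+1}-w_k$, inequality (2.1) gives $\langle\Delta,w_k\rangle\le\|\Delta\|\|e_k\|/\lambda_k-\|\Delta\|^2$. Consequently,
$$\|w_{k+1}\|^2\le\|w_k\|^2-\tfrac12\|w_{k+1}-w_k\|^2+2\|e_k\|^2/\lambda_k^2.\tag{3.3}$$

For large $k$, sum (3.2) over the $\lfloor k^{a+s}/2\rfloor$ indices preceding $k$. One of these indices $j$ satisfies $\|w_j\|^2\le d_j\lesssim k^{s-a}$. By (3.3),
$$\|w_k\|^2\le\|w_j\|^2+O(k^{a+s}k^{-2a})\lesssim k^{s-a}.$$
The other two estimates follow by summing (3.2) and (3.3) over $[k,2k]$ and using $s\le1-a$. □

From now on, fix such an $s$ and put $h:=a+s\in(0,1]$.

It is convenient to use continuous time. Let $t_k:=\sum_{j<k}\lambda_j$, so that $t_k\asymp k$ for $k\ge2$. On $[t_k,t_{k+1})$, put $x(t):=x_k$, $w(t):=w_k$, $d(t):=d_k$, and $z(t):=(x_k,w_k)$. The piecewise linear function $\hat x$ with $\hat x(t_k)=x_k$ satisfies
$$\hat x'=-w+O(t^{-a}),\qquad\|\hat x-x\|\le\|w\|+O(t^{-a}).\tag{3.4}$$

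For large real $K$, define an average and a shift by
$$E_K\phi:=\frac1K\int_K^\infty e^{-(t-K)/K}\phi(t)\,dt,\qquad(S_u\phi)(t):=\phi(t+u).$$
If $\psi$ is a measurable real function with $|\psi|\le1$ and $0\le u\le3K$, then
$$E_K[\psi S_u\phi]=E_K[\psi_u\phi],\qquad\psi_u(t):=e^{u/K}\psi(t-u)\mathbf 1_{t\ge K+u},\qquad|\psi_u|\le e^3.\tag{3.5}$$
In particular, $E_K\|S_u\phi\|\le e^3E_K\|\phi\|$.

**Lemma 3.2.** *For large $K$ and $0\le u\le2K$,*
$$E_Kd\lesssim K^{s-a},\qquad\|E_Kw\|\lesssim K^{-a},\qquad E_K\|S_uw-w\|\lesssim(1+u)K^{-a}.\tag{3.6}$$
*Moreover, let $q((y,b),(y',b')):=\langle y,b'\rangle+\langle y',b\rangle$ and $Z_K:=\{E_K[\psi z]:|\psi|\le1\}$. Then*
$$|q(\zeta,\zeta')|\lesssim K^{-a}K'^{\,s}\qquad(K\le K',\ \zeta\in Z_K,\ \zeta'\in Z_{K'}).\tag{3.7}$$

*Proof.* The first estimate follows from Lemma 3.1 by splitting $[K,\infty)$ into dyadic intervals. The second follows from (3.4) and
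$$E_K\hat x'=\big(E_K\hat x-\hat x(K)\big)/K=O(K^{s-1}).$$
For the third, put $\Delta(t):=\|w_k-w_{k-1}\|$ on $[t_k,t_{k+1})$. Lemma 3.1 gives $E_K[\Delta^2]\lesssim K^{-2a}$, and hence $E_K\Delta\lesssim K^{-a}$. Now apply (3.5) to the pointwise bound
$$\|S_uw-w\|\le\underline\lambda^{-1}\int_0^{u+1}S_{u'}\Delta\,du'.$$

To prove (3.7), write $Q(t,t'):=q(z(t),z(t'))$. By (2.1),
$$d(t)+d(t')-Q(t,t')=\langle w(t)-w(t'),x(t)-x(t')\rangle\ge0.$$
Thus $|Q|\le2d(t)+2d(t')-Q$. Averaging in both variables, we obtain
$$|q(\zeta,\zeta')|\le2E_Kd+2E_{K'}d-q(E_Kz,E_{K'}z).$$
By (3.6) and $\|E_Kx\|\lesssim K^s$, each term on the right is $O(K^{-a}K'^{\,s})$. □

The next lemma associates a plane and a time scale with a large average residual. It uses a closed subspace $L$ such that
$$\dim L^\perp<\infty,\qquad E_K\|P_Lw\|\lesssim K^{-a}.\tag{3.8}$$

**Lemma 3.3.** *Assume (3.8). Let $\theta>1/3$, and suppose that $E_K\|w\|\ge K^{h\theta-a}$ for all large $K$. Then, for every large $K$, there are a number $\tau_K$ with $K^{h\theta}\lesssim\tau_K\le K$ and unit vectors $u_{K,1},u_{K,2}$ with the following properties.*

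(i) *As $K\to\infty$, $\langle u_{K,1},u_{K,2}\rangle\to0$ and $P_Lu_{K,l}\to0$ for $l=1,2$.*

(ii) *For $K\le K'$ and $l,l'\in\{1,2\}$,*
$$|\langle u_{K,l},u_{K',l'}\rangle|\lesssim(\log K')^4\left(\frac{\tau_K}{\tau_{K'}}+K'^{-h\theta}+\frac{K^{-h\theta}K'^{\,h(1-\theta)}}{\tau_{K'}}\right).$$

*Proof.* Put $\rho:=E_K\|w\|$. Consider the commuting operators
$$A_\tau:=\frac1\tau\int_0^\tau S_u\,du,\qquad D_\tau:=S_\tau-\mathrm{Id}.$$
For $1\le\tau\le K$, relations (3.4) and (3.5) give
$$E_K\|D_\tau x+\tau A_\tau w\|\lesssim\tau K^{-a}+\rho,\qquad E_K\|A_\tau w\|\lesssim K^s/\tau+K^{-a}.\tag{3.9}$$

(Choice of the time scale.) Let $\tau_0:=\delta\rho K^a$ with a small constant $\delta>0$. The hypothesis and Lemma 3.1 give $K^{h\theta}\lesssim\tau_0\lesssim K^{h/2}$, so $1\le\tau_0\le K$ for large $K$. By (3.6), we can fix $\delta$ so that
$$E_K\|w-A_{\tau_0}^2w\|\le\rho/4.$$
Choose $J$ with $2^J\tau_0\in(K/2,K]$. By (3.9), $E_K\|A_{2^J\tau_0}^2w\|=O(K^{-a})$, which is also at most $\rho/4$ for large $K$.

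Since $A_{2\tau}=\frac12(\mathrm{Id}+S_\tau)A_\tau$, we have
$$A_\tau^2-A_{2\tau}^2=-\tfrac14(3\,\mathrm{Id}+S_\tau)D_\tau A_\tau^2.$$
Telescoping over the $J=O(\log K)$ scales yields $\tau=\tau_K\in[\tau_0,K]$ with
$$E_K\|D_\tau A_\tau^2w\|\gtrsim\rho/\log K.$$
By (3.8), the component in $L$ contributes only $O(K^{-a})=o(\rho/\log K)$. Hence some coordinate of $D_\tau A_\tau^2w$, in a fixed orthonormal basis of $L^\perp$, has average absolute value $\gtrsim\rho/\log K$. Let $\psi(t)$ be the sign of that coordinate.

(Choice of the plane.) Define
$$(y_l,b_l):=\rho^{-1}E_K\big[\psi D_\tau^lA_\tau^{3-l}z\big]\qquad(l=0,1,2,3).$$
The operator $D_\tau^lA_\tau^{3-l}$ integrates the shifts $S_u$, $0\le u\le3K$, against a signed measure of total variation at most $8$. By (3.5), $\rho(y_l,b_l)\in8e^3Z_K$. Together with (3.8) and the choice of $\psi$, the same observation gives
$$\|b_l\|\lesssim1,\qquad\|P_Lb_l\|\lesssim K^{-h\theta},\qquad\|b_1\|\gtrsim1/\log K.$$
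The first estimate in (3.9) gives
$$y_l=-\tau\big(b_{l-1}+O(K^{-h\theta})\big)\qquad(l=1,2,3).\tag{3.10}$$

Insert (3.10) into (3.7) with $K'=K$. For $l,l'\in\{1,2\}$, we find
$$|\langle b_{l-1},b_{l'}\rangle+\langle b_l,b_{l'-1}\rangle|\lesssim K^{-h\theta}+\frac{K^{s-a}}{\tau\rho^2}\lesssim K^{-h\theta}+K^{h(1-3\theta)}.$$
Since $\theta>1/3$, the right side decays like a power of $K$. The case $(l,l')=(1,2)$ bounds $\langle b_0,b_2\rangle+\|b_1\|^2$, and so $\|b_2\|\gtrsim(\log K)^{-2}$. The case $(2,2)$ bounds $\langle b_1,b_2\rangle$. Therefore $u_{K,l}:=b_l/\|b_l\|$, $l=1,2$, satisfy (i).

(Comparison of two planes.) Mark the objects belonging to $K'$ with primes. By (3.10),
$$q\big((y_l,b_l),(y'_{l'+1},b'_{l'+1})\big)=O(\tau)-\tau'\big(\langle b_l,b'_{l'}\rangle+O(K'^{-h\theta})\big).$$
By (3.7), the absolute value of the left side is at most a constant times
$$K^{-a}K'^{\,s}/(\rho\rho')\le K^{-h\theta}K'^{\,h(1-\theta)}.$$
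Dividing by $\tau'\|b_l\|\|b'_{l'}\|$ proves (ii). □

We can now count the planes.

**Lemma 3.4.** *Let $m\ge2$, assume (3.8) with $\dim L^\perp\le2m+1$, and let $\theta>\theta_m$. Then $E_K\|w\|<K^{h\theta-a}$ for arbitrarily large $K$.*

*Proof.* Suppose not. Since $\theta_m\ge1/3$, Lemma 3.3 applies. Take a large $n_0$. For $n\ge n_0$, put $K_n:=e^{n^2}$ and $\ell_n:=\log\tau_{K_n}$. Then
$$h\theta n^2-O(1)\le\ell_n\le n^2.$$

Call $n>n_0$ a *jump* if $\ell_n\ge\sqrt n+\max_{n_0\le n'<n}\ell_{n'}$. There are infinitely many jumps, since otherwise $\ell_n=O(n^{3/2})$. List them as $n_1<n_2<\cdots$, and put $N_j:=n_j^2$. At an index $n$ that is not a jump, the running maximum of $\{\ell_n\}$ grows by less than $\sqrt n$. Hence
$$h\theta(n_{j+1}-1)^2-O(1)\le\ell_{n_{j+1}-1}\le\ell_{n_j}+n_{j+1}^{3/2},$$
which implies
$$N_j\ge\ell_{n_j}\ge(h\theta-o(1))N_{j+1}.\tag{3.11}$$
In particular, the ratios $N_{j+1}/N_j$ are bounded.

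Choose $\kappa>0$ with $(1-\theta)/\theta<\kappa<\kappa_m$, and take $j_1<\dots<j_m$ from Proposition 2.3. Consider the $m+1$ indices
$$n_{j_1}-1<n_{j_1}<\dots<n_{j_m}.$$
Let $n<n'$ be two of them. Then $n'=n_j$ for some $j\in\{j_1,\dots,j_m\}$, so $\tau_{K_n}/\tau_{K_{n'}}\le e^{-\sqrt{n'}}$. By (3.11), as $j_1\to\infty$, the logarithm of the last fraction in Lemma 3.3(ii) is
$$\begin{aligned}-h\theta n^2+h(1-\theta)N_j-\ell_{n_j}&\le-h\theta(N_{j_1}+N_{j+1})+h(1-\theta)N_j+o(N_j)\\&\le-h\big(\theta\kappa-(1-\theta)-o(1)\big)N_j.\end{aligned}$$
The prefactor in Lemma 3.3(ii) is only $n'^{\,8}$. Thus all inner products between the two corresponding pairs of vectors tend to zero.

Combining this with Lemma 3.3(i), we obtain $2m+2$ vectors whose projections onto $L^\perp$ have a Gram matrix tending to the identity. This contradicts $\dim L^\perp\le2m+1$. □

Our first main theorem keeps the objective estimate of [7, Theorem 3.5] and improves the residual exponent.

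**Theorem 3.5.** *Let Assumption 2.1 hold, let $m\ge2$, and suppose that $\operatorname{codim}X\le2m+1$. Suppose also that $M:=\sup_k\|x_k-x^\star\|<\infty$ for some $x^\star\in X^\star$. For every $\theta>\theta_m$, there is a subsequence $\{x_{k_i}\}$ such that*

(i) $\displaystyle\limsup_{i\to\infty}f(x_{k_i})\le f_\star+\mu\big((R_f+c)M\big)^p+\epsilon$,

(ii) $\|x_{k_i}-T(x_{k_i})\|\le v_{k_i}^{1-\theta}$ *for all $i$.*

*Proof.* Place the origin so that $\{y\in L:\|y\|\le\delta_0\}\subset X$, where $\delta_0>0$ and $\dim L^\perp\le2m+1$. Every $y$ in this ball satisfies $\langle w_k,x_k-y\rangle\ge0$, so $\delta_0\|P_Lw_k\|\le d_k$. By (3.6) with $s=0$, condition (3.8) holds.

Fix $\theta'\in(\theta_m,\theta)$. Lemma 3.4 gives arbitrarily large $K$ with $E_K\|w\|<K^{-a(1-\theta')}$. The block $\mathcal I_K:=\{k:K\le t_k\le2K\}$ has $\asymp K$ elements, each of size $\asymp K$. By Markov's inequality, only $o(K)$ of them violate $\|w_k\|\le v_k^{1-\theta}$.

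Next, consider the bounded sequence $\sigma_k:=\langle g_k,x_k-x^\star\rangle-(R_f+c)M$. As in [7, Lemma 3.1],
$$\begin{aligned}\|x_{k+1}-x^\star\|^2&\le\alpha_k\|x_k-x^\star\|^2+\lambda_k\big(\|x_k-v_k(g_k+r_k^f)-x^\star\|+cv_k\big)^2\\&\le\|x_k-x^\star\|^2-2\lambda_kv_k\sigma_k+O(v_k^2).\end{aligned}$$
Summation gives
$$\sum_{k\in\mathcal I_K}\lambda_kv_k\sigma_k\le O(1+K^{1-2a})=o(K^{1-a}).$$
All the weights $\lambda_kv_k$ here are $\asymp K^{-a}$. For each fixed $\delta>0$ and all large $K$, a fixed positive proportion of $\mathcal I_K$ therefore satisfies $\sigma_k<\delta$.

For such a $k$, the point $y:=x^\star+((R_f+c)M+\delta)g_k$ satisfies $\langle g_k,y-x_k\rangle>0$. The definition of $\bar\partial^\star_{\epsilon_k}f$ and (C1) then give
$$f(x_k)-\epsilon_k\le f(y)\le f_\star+\mu\big((R_f+c)M+\delta\big)^p.$$
Hence arbitrarily large indices satisfy both this inequality and the residual bound. Selecting one such index for each $\delta=1/i$ gives the subsequence. □

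Our second main theorem does not assume bounded iterates.

**Theorem 3.6.** *Let Assumption 2.1 hold, let $m\ge2$, and suppose that $\dim H\le2m+2$.*

(i) *If $X$ has more than one point, then $\liminf_{k\to\infty}k^{a-\theta}\|x_k-T(x_k)\|=0$ for every $\theta>\theta_m$.*

(ii) *If $a>\theta_m$, then $\liminf_{k\to\infty}\|x_k-T(x_k)\|=0$.*

*Proof.* (Bounded case.) Assertion (ii) follows from Lemma 3.1 with $s=0$. If $X$ contains a segment, then $\operatorname{codim}X\le2m+1$, and Theorem 3.5 gives (i).

(Unbounded case.) Consider the indices $k$ at which $\|x_{k+1}\|$ exceeds all earlier norms. Along a subsequence of them, $\|x_k\|\to\infty$ and $x_k/\|x_k\|$ converges to a unit vector $u$. Along this subsequence, (3.2) gives $\|w_k\|^2\le d_k=o(\|x_k\|)$. For fixed $j$, divide
$$0\le\langle w_k-w_j,x_k-x_j\rangle=d_k-\langle w_k,x_j\rangle-\langle w_j,x_k\rangle+d_j$$
by $\|x_k\|$ and pass to the limit. We obtain $\langle w_j,u\rangle\le0$ for every $j$.

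With $L:=\mathbb Ru$, estimate (3.6) now gives
$$E_K\|P_Lw\|=-\langle E_Kw,u\rangle\lesssim K^{-a}.$$
Apply Lemma 3.4 with $s=1-a$ and $h=1$. For every $\theta'>\theta_m$, it gives $\|w_k\|\lesssim k^{\theta'-a}$ along a subsequence. Both assertions follow. □

**Remark 3.7.** The residual estimates use only (3.1), so they also apply to the exact iteration $x_{k+1}=T(x_k)$, with any $a<1$. If $T$ is firmly nonexpansive and $\operatorname{codim}\mathrm{Fix}(T)\le2m+1$, they give
$$\liminf_{k\to\infty}k^{1-\theta}\|x_k-T(x_k)\|=0\qquad(\theta>\theta_m).$$
Along a subsequence, this improves the general rate $o(k^{-1/2})$ of [4] by a power of $k$.

## 4. Sharpness of the Exponents

Fix $m\ge2$, $a\in(0,1)$, $\theta\in(0,\theta_m)$, and $s\in\{0,1-a\}$, and put $h:=a+s$. Since $\kappa_m<(1-\theta)/\theta$, we can choose $\gamma>1$ and $\eta>0$ such that
$$\gamma(h\theta+\eta)+h\theta\gamma^{1-m}<h(1-\theta)-2\eta.\tag{4.1}$$
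If $s>0$, we also require $2\eta<s$. We work in $H:=\mathbb R^2\times\mathbb C^m\cong\mathbb R^{2m+2}$ with the real inner product.

In $\mathbb R^2$, the iterates will drift along a concave curve $\xi$ with normal $\nu$. For $t\ge1$, put
$$\xi(t):=\left(\frac{t^{s-\eta}}{s-\eta},\frac{t^{s-2\eta}}{s-2\eta}\right),\qquad\nu(t):=(-t^{-\eta},1).$$
For both values of $s$ and all $t,t'\ge1$,
$$\langle\nu(t),\xi(t)\rangle=\frac{\eta\,t^{s-2\eta}}{(s-\eta)(s-2\eta)}>0,\tag{4.2}$$
$$\langle\nu(t),\xi(t)-\xi(t')\rangle=\int_t^{t'}u^{s-\eta-1}(t^{-\eta}-u^{-\eta})\,du\ge0.\tag{4.3}$$
If $t'\ge4t$, restricting the integral to $[t'/2,t']$ shows that it is $\gtrsim t'^{\,s-2\eta}$.

In $\mathbb C^m$, the iterates will rotate in the $m$ coordinate planes in turn. For $j\ge j_0$, put
$$K_j:=\exp(\gamma^j),\qquad\tau_j:=K_{j+1}^{h\theta+\eta},\qquad\rho(t):=t^{h\theta-a}.$$
Here $j_0$ is large, and in particular $K_{j_0}\ge2$ and $K_{j+1}\ge16K_j$. Take smooth functions $\chi_j$ with values in $[0,1]$ that equal $1$ on $[K_j,K_{j+1}]$, vanish outside $[K_j/2,2K_{j+1}]$, and satisfy $|\chi_j'(t)|\lesssim1/t$ uniformly in $j$.

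Let $W_j(t)\in\mathbb C^m$ have the entry
$$\chi_j(t)\rho(t)\exp\big(\mathrm it/(2\tau_j)\big)$$
in position $j\bmod m$, and zeros elsewhere. At any time, at most one $W_j$ is nonzero in each coordinate. Define
$$Y(t):=\Big(\xi(t),\ \sum_j\mathrm i\tau_jW_j(t)\Big),\qquad B(t):=\Big(t^{-a}\nu(t),\ \sum_jW_j(t)\Big).$$

Two further sets control the constraint set. Identifying $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, let
$$\mathcal Q:=\{y\in\mathbb R^2:y_1\ge0\ge y_2\},$$
$$\mathcal N:=\{b\in\mathbb R^2:b_1\le0\le b_2,\ \ \langle b,\xi(t)\rangle\le t^{-a}\langle\nu(t),\xi(t)\rangle\text{ for all }t\ge1\}.$$

**Lemma 4.1.** *If $j_0$ is large enough, then*
$$G:=\{(Y(t),B(t)):t\ge1\}\cup(\mathcal Q\times\{0\})\cup(\{0\}\times\mathcal N)$$
*is monotone.*

*Proof.* Let $t<t'$, and consider $\langle Y(t)-Y(t'),B(t)-B(t')\rangle$. By (4.3), the contribution of $\mathbb R^2$ is nonnegative. It is $\gtrsim t^{-a}t'^{\,s-2\eta}$ when $t'\ge4t$.

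Multiplication by $\mathrm i\tau_j$ is skew. A complex coordinate therefore contributes zero if it vanishes at one of the two times, or if the same index $j$ is active in it at both times.

Otherwise, let $j$ be its active index at time $t'$. Its active index at time $t$ is at most $j-m$, so
$$t\le2K_{j-m+1}=2K_j^{\gamma^{1-m}},\qquad t'\ge K_j/2\ge4t.$$
The contribution of this coordinate has absolute value at most $2\tau_j\rho(t)\rho(t')$, and
$$\frac{\tau_j\rho(t)\rho(t')}{t^{-a}t'^{\,s-2\eta}}=\frac{\tau_j\,t^{h\theta}}{t'^{\,h(1-\theta)-2\eta}}\lesssim K_j^{\gamma(h\theta+\eta)+h\theta\gamma^{1-m}-h(1-\theta)+2\eta}.$$
The exponent is negative by (4.1), and the constants do not depend on $j_0$. For large $j_0$, the contribution of $\mathbb R^2$ thus dominates those of all $m$ complex coordinates.

It remains to treat the two added sets. Skewness gives $\langle Y(t),B(t)\rangle=t^{-a}\langle\nu(t),\xi(t)\rangle$. For $y\in\mathcal Q$ and $b\in\mathcal N$, the definitions and (4.2) then give
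$$\langle Y(t)-y,B(t)\rangle\ge0,\qquad\langle Y(t),B(t)-b\rangle\ge0,\qquad\langle y,-b\rangle\ge0.$$
Two pairs from the same added set give zero. □

**Theorem 4.2.** *Let $m\ge2$, $0<a<1$, $0<\theta<\theta_m$, and $s\in\{0,1-a\}$. On $\mathbb R^{2m+2}$, there are a firmly nonexpansive $T$ with $\operatorname{codim}X\le2m$, a nonzero linear $f$, and a run of Algorithm 1 satisfying Assumption 2.1 with*
$$v_k=k^{-a},\quad\alpha_k=\tfrac12,\quad\epsilon_k=0,\quad r_k^f=0,\quad\|r_k^T\|=o(v_k),$$
*such that $\|x_k\|=o(k^s)$ and*
$$\|x_k-T(x_k)\|\ge\tfrac12k^{(a+s)\theta-a}\quad\text{for all large }k.$$

*Proof.* (The problem.) Apply Proposition 2.2 to $G$. Then $\mathcal Q\subset X$, so $\operatorname{codim}X\le2m$. Let $\mathbf e:=(0,1)\in\mathbb R^2\subset H$ and $f(x):=-\langle\mathbf e,x\rangle$.

For $b\in\mathcal N$ we have $T(b)=0$, so (2.1) gives $\langle b,y\rangle\le0$ for every $y\in X$. If $s=0$, then $\mathbf e\in\mathcal N$. If $s>0$ and $\delta>0$, then $\langle(-\delta,1),\xi(t)\rangle<0$ for large $t$, so (4.2) shows that a small positive multiple of $(-\delta,1)$ belongs to $\mathcal N$. Letting $\delta\to0$ in the latter case, we obtain $f\ge0$ on $X$ in both cases. Thus $0\in X^\star$, and (C1) holds with $\mu=p=1$.

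(The run.) Put $\tilde B(t):=B(t)-t^{-a}\mathbf e$. On the support of $\chi_j$,
$$t^{h\theta+\eta}\lesssim\tau_j\lesssim t^{\gamma(h\theta+\eta)}.$$
Together with (4.1), this gives
$$\rho(t)/\tau_j\lesssim t^{-a-\eta},\qquad\tau_j\rho(t)\lesssim t^{s-2\eta}.\tag{4.4}$$
We also have $W_j'=\frac{\mathrm i}{2\tau_j}W_j+O(\rho(t)/t)$, $\xi'=O(t^{s-\eta-1})$, and $s-1\le-a$. Therefore
$$Y'=-\tfrac12\tilde B+O(t^{-a-\eta}),\qquad\tilde B'=O(t^{-a-\eta}).\tag{4.5}$$

Define
$$x_k:=Y(k)+\tilde B(k),\qquad g_k:=-\mathbf e,\qquad r_k^T:=2(x_{k+1}-x_k)+\tilde B(k).$$
Here $g_k$ is the exact unit subgradient of $f$. Since $x_k-v_kg_k=Y(k)+B(k)$, we have $T(x_k-v_kg_k)=Y(k)$. Hence
$$x_{k+1}=\tfrac12x_k+\tfrac12\big(T(x_k-v_kg_k)+r_k^T\big),$$
so $\{x_k\}$ is a run of Algorithm 1. By (4.5), $\|r_k^T\|\lesssim k^{-a-\eta}=o(v_k)$. By (4.4) and the definition of $\xi$, $\|x_k\|=o(k^s)$.

(The residual.) The mapping $\mathrm{Id}-T$ is nonexpansive and takes the value $B(k)$ at $x_k+v_k\mathbf e$. Every $k\ge K_{j_0}$ satisfies $\chi_j(k)=1$ for some $j$. Thus
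$$\|x_k-T(x_k)\|\ge\|B(k)\|-v_k\ge\rho(k)-v_k,$$
which is at least $\rho(k)/2$ for large $k$. □

For $s=0$, the iterates converge to a solution, yet their residual is at least $\frac12v_k^{1-\theta}$ at every late iteration. Since $\theta<\theta_m$ is arbitrary, the constant in Theorem 3.5 cannot be lowered.

For $s=1-a$, the residual is eventually at least $\frac12k^{\theta-a}$, so the constant in Theorem 3.6(i) cannot be lowered either. If $a<\theta_m$, choosing $\theta\in(a,\theta_m)$ makes the residual tend to infinity, although all assumptions of [7] other than boundedness hold.

**Remark 4.3.** Passing to a subsequence is essential in Theorem 3.5. Given $0<\theta<1/2$, choose $m$ with $\theta_m>\theta$ and take $s=0$. In the construction, keep only the terms $W_j$ with $j\equiv0\pmod m$. The same proof gives a bounded run in $\mathbb R^4$ with residual at least $\frac12v_k^{1-\theta}$ on the intervals $[K_j,K_{j+1}]$ for all large such $j$. The estimate $O(\sqrt{v_k})$ of Lemma 3.1 for the whole sequence therefore admits no improvement by a power, even in $\mathbb R^4$.

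## 5. Conclusion

We have determined two thresholds for the inexact fixed point quasiconvex subgradient method with step sizes $v_k\asymp k^{-a}$, $0<a<1$. For bounded runs and constraint sets of codimension at most $d$, where $d\ge4$, the supremum of the exponents of $v_k$ guaranteed for the residual along a subsequence is $1-\theta_{\lfloor d/2\rfloor}$. It equals $2/3$ for $d=4,5$ and decreases to the square-root exponent of [7] as $d\to\infty$. In every even dimension $2m+2\ge6$, the value $a=\theta_m$ is the threshold for dropping boundedness from the feasibility conclusion of [7].

We have not settled the behavior at the thresholds themselves, or the optimal exponent in codimension at most three. For unbounded runs in odd dimension $2m+3$, our results place the threshold between $\theta_m$ and $\theta_{m+1}$.
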